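# A Mixture-Free Regret Proof for Learning Recommendations under Imperfect Compliance and Record-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the simple regret theorem of Ma, Bastianello, Spurgeon and Chen (2026) for batched Gaussian process optimisation with privatised feedback. The existing argument rests on a self-normalised concentration inequality, whose standard proofs integrate a family of supermartingales against a Gaussian measure. The theorem is shown to need neither that inequality nor the integration. Once each batch is split into its individual samples, a one-line least-squares inequality and a single scalar Hoeffding bound validate the algorithm's confidence multiplier. The theorem follows with its original constants, for both priors and for all horizons simultaneously. A direct proof of the accompanying privacy guarantee is included.

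## 1. Introduction

Advisory systems influence a physical process through people, who may depart from the advice they receive. Let $\mathcal R$ be a finite set of actions, $\ell$ a known loss, and $P(a\mid r)$ the unknown probability that a person who is advised to take $r$ takes $a$. The best advice solves

$$
\min_{r\in\mathcal R}J(r),\qquad J(r)=\sum_{a\in\mathcal R}P(a\mid r)\,\ell(a). \tag{1}
$$

Ma et al. (2026) approach (1) by running a batched Gaussian process upper confidence bound (GP-UCB) algorithm (Srinivas et al., 2010) on privatised historical responses. Their main theorem bounds its simple regret. The difficult step is a confidence bound valid under adaptive sampling, which they import from Abbasi-Yadkori et al. (2011).

That bound has since received streamlined proofs (Whitehouse et al., 2023; Flynn and Reeb, 2025; Kirschner et al., 2025). Each uses the method of mixtures: a continuum of supermartingales is averaged over a Gaussian prior, and the average is evaluated in closed form.

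A second line of work obtains confidence sets from online prediction (Abbasi-Yadkori et al., 2012; Dekel et al., 2012); see also Rakhlin and Sridharan (2017) and Chen et al. (2026). Two contributions are closest to the present one. Jun and Kim (2024) combine a least-squares identity with a scalar supermartingale and obtain a radius that depends on observed residuals. Clerico et al. (2025, Section 1) sketch a conversion using the forecaster of Vovk (2001) and Azoury and Warmuth (2001), but set it aside because it loses a logarithm under Gaussian noise. For the present theorem even a constant loss matters, because the confidence multiplier is built into the algorithm, and a wider interval does not certify that its choices are optimistic. This raises the question: *can a scalar argument deliver the exact multiplier that the algorithm uses?*

It can, if it is applied to individual samples rather than batch means. The contributions are as follows.

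1. The confidence bound is derived from one deterministic inequality, (10), and one scalar supermartingale. Inequality (10) is the Vovk–Azoury–Warmuth step, proved here in a line. The observation added here is that, after splitting the batches and centring the forecaster at the midpoint of the sample range, this step loses nothing against the mixture bound.
2. The regret theorem is deduced at full strength. Beyond basic linear algebra, the only results used without proof are Hoeffding's lemma and Ville's inequality.
3. For completeness, the privacy theorem is proved directly. That proof condenses standard arguments (Le Ny and Pappas, 2014; Dwork and Roth, 2014; Balle et al., 2018) and is independent of the regret proof.

## 2. Problem Setup and Preliminaries

The model below is that of Ma et al. (2026), with the fixed operating context dropped from the notation.

### 2.1 System Setup and Assumptions

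Let $\mathcal R=\{\alpha_1,\dots,\alpha_K\}\subset\mathbb R^d$. For each $i$, a trusted cloud holds a dataset $\mathcal D_i$ of $N_i$ actions recorded in response to $\alpha_i$. Its empirical distribution is $\hat p_i$.

**Assumption 1.** The distributions $P(\cdot\mid\alpha_i)$ are fixed, and every sample requested for $\alpha_i$ is a fresh uniform draw, with replacement, from $\mathcal D_i$.

Suppose that $D=\max\ell-\min\ell>0$, and put

$$
c=\tfrac12(\max\ell+\min\ell),\qquad g=\frac{c-\ell}{D},\qquad f=\frac{c-J}{D}.
$$

Then $|g|\le1/2$, and any minimiser $r^\star$ of $J$ maximises $f$. Functions on $\mathcal R$ are treated as vectors in $\mathbb R^K$, with standard basis $(e_r)$, and $\|u\|_V^2=u^\top Vu$.

### 2.2 Gaussian Process Regression and Scalar Concentration

The kernel is $k(r,r')=(1-\rho)e^{-\|r-r'\|_2^2/(2h^2)}+\rho\mathbf 1_{\{r=r'\}}$, with $h>0$ and $0<\rho\le1$. Its $K\times K$ matrix $C$ has unit diagonal and satisfies $C\succeq\rho I$.

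Given queries $r_1,\dots,r_t$ and observations $\mathbf y=(y_1,\dots,y_t)^\top$, let $X$ have rows $e_{r_1}^\top,\dots,e_{r_t}^\top$, and set $K_t=XCX^\top$. For a prior mean $\mu_0$, the posterior mean and variance are

$$
\mu_t=\mu_0+CX^\top(I+K_t)^{-1}(\mathbf y-X\mu_0),\qquad
s_t^2(r)=\big[C-CX^\top(I+K_t)^{-1}XC\big]_{rr}\le1. \tag{2}
$$

The information gain is $\mathcal I_t=\frac12\log\det(I+K_t)$, and $\gamma_t$ is its maximum over all query sequences of length $t$. Initially $s_0=1$ and $\mathcal I_0=0$.

Put $\Lambda_t=C^{-1}+X^\top X$. The identity $\Lambda_tCX^\top=X^\top(I+K_t)$ gives $CX^\top(I+K_t)^{-1}=\Lambda_t^{-1}X^\top$. Substituting this in (2), and using $\det(I+XCX^\top)=\det(I+CX^\top X)$, yields the usual least-squares form

$$
\mu_t=\Lambda_t^{-1}(C^{-1}\mu_0+X^\top\mathbf y),\qquad
s_t^2(r)=[\Lambda_t^{-1}]_{rr},\qquad
e^{2\mathcal I_t}=\frac{\det\Lambda_t}{\det\Lambda_0}. \tag{3}
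$$

For any invertible $V$, cofactor expansion gives

$$
\det(V+a\,e_re_r^\top)=\big(1+a[V^{-1}]_{rr}\big)\det V. \tag{4}
$$

Two textbook facts are used.

- **Hoeffding's lemma** (Hoeffding, 1963). If $\xi$ has mean zero and lies in an interval of length $2w$, then $\mathbb E e^{a\xi}\le e^{a^2w^2/2}$ for every real $a$.
- **Ville's inequality** (Ville, 1939). A non-negative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

### 2.3 Record-Level Differential Privacy

Let $\Pr$ and $\Pr'$ be the laws of all released values before and after one recorded action in $\mathcal D_i$ is replaced by another element of $\mathcal R$. The records of $\mathcal D_i$ have $(\varepsilon,\delta)$ record-level differential privacy (RLDP) if $\Pr(S)\le e^\varepsilon\Pr'(S)+\delta$ for every such replacement and every event $S$.

## 3. The Recommendation Algorithm at the Level of Single Samples

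This section restates Algorithm 1 of Ma et al. (2026). The algorithm is unchanged, but its samples are numbered consecutively across batches.

**Private Queries.** Round $t$ consists of the samples $M(t-1)<n\le Mt$, all requested for the same recommendation $x_n=r_t$. For each sample, the cloud draws an action $a_n$ from the corresponding dataset and releases $a_n+\eta_n$, with independent noise $\eta_n\sim\mathcal N(0,\sigma^2I)$. The agent rounds this to the nearest action, $z_n=\Pi_{\mathcal R}(a_n+\eta_n)$.

**Loss Debiasing.** Let $[W_\sigma]_{kl}=\Pr(\Pi_{\mathcal R}(\alpha_l+\eta)=\alpha_k)$, and let $\tilde\ell$ solve $W_\sigma^\top\tilde\ell=\ell$. Equivalently,

$$
\mathbb E\,\tilde\ell\big(\Pi_{\mathcal R}(a+\eta)\big)=\ell(a)\qquad\text{for all }a\in\mathcal R. \tag{5}
$$

Write $\tilde D_\sigma=\max\tilde\ell-\min\tilde\ell$. The observation $y_t$ is the average, over round $t$, of the values $Y_n=(c-\tilde\ell(z_n))/D$.

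**Recommendation Selection.** Given a prior pair $(\mu_0,B)$ and $\delta_c\in(0,1)$, the algorithm uses

$$
b_t=B+\frac{\tilde D_\sigma}{2D\sqrt M}\sqrt{2\Big(\mathcal I_{t-1}+\log\frac1{\delta_c}\Big)},\qquad
r_t\in\arg\max_{r\in\mathcal R}\big[\mu_{t-1}(r)+b_ts_{t-1}(r)\big]. \tag{6}
$$

It stores $q_t=\mu_{t-1}(r_t)-b_ts_{t-1}(r_t)$. At horizon $T$ it returns $\hat r_T=r_\tau$, where $\tau$ maximises $q_t$ over $t\le T$. The queries do not depend on $T$, so one infinite run covers all horizons.

## 4. Privacy and Regret Analysis

Section 4.1 treats privacy. Section 4.2 proves the main theorem and can be read without it.

### 4.1 Record-Level Privacy Guarantee

Let $\Delta$ be the diameter of $\mathcal R$ and $\mathcal Q$ the standard normal tail function.

**Theorem 1** (Ma et al., 2026, Section 4.1). *Let Assumption 1 hold, let $\delta_0\in(0,\frac12)$ and $\sigma>0$, and put $\varepsilon_0=\frac{\Delta^2}{2\sigma^2}+\frac\Delta\sigma\mathcal Q^{-1}(\delta_0)$. Over $T$ rounds, the records of $\mathcal D_i$ have $(MT\varepsilon,MT\delta)$-RLDP, where*

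$$
\varepsilon=\log\Big(1+\frac{e^{\varepsilon_0}-1}{N_i}\Big),\qquad\delta=\frac{\delta_0}{N_i}.
$$

**Proof.** Fix a measurable $\psi:\mathbb R^d\to[0,1]$ and put $H(a)=\mathbb E\psi(a+\eta)$ for $a\in\mathcal R$. Under $\mathcal N(a,\sigma^2I)$, the log-likelihood ratio against $\mathcal N(a',\sigma^2I)$ has the law of $\beta^2/2+\beta G$, where $G$ is standard normal and $\beta=\|a-a'\|_2/\sigma\le\Delta/\sigma$. It exceeds $\varepsilon_0$ with probability at most $\delta_0$. Hence $\max H\le e^{\varepsilon_0}\min H+\delta_0$.

For one release from $\mathcal D_i$, the mean of $\psi$ is the average of $H$ over the records. Replacing a record moves this average by at most $(\max H-\min H)/N_i$. Since the average is at least $\min H$,

$$
\mathbb E\psi\le\mathbb E'\psi+\frac{(e^{\varepsilon_0}-1)\min H+\delta_0}{N_i}\le e^\varepsilon\,\mathbb E'\psi+\delta. \tag{7}
$$

For a release from any other dataset, $\mathbb E\psi=\mathbb E'\psi$, so the same conclusion holds.

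Condition on any randomness used to break ties. The claim is that, from any history with $n$ releases remaining, $\Pr(S)\le e^{n\varepsilon}\Pr'(S)+n\delta$. This is trivial for $n=0$. For $n\ge1$, let $U$ and $U'$ be the two conditional probabilities of $S$ given the next release, and put $\psi=\min\{1,e^{(n-1)\varepsilon}U'\}$. By induction, $U\le\psi+(n-1)\delta$. Then (7) gives $\mathbb EU\le e^{n\varepsilon}\mathbb E'U'+n\delta$. Taking $n=MT$ finishes the proof. ∎

### 4.2 Regret Bound and Insights from the Proof

Suppose from now on that Assumption 1 and (5) hold, and that $\hat p_i=P(\cdot\mid\alpha_i)$ for every $i$. Let $\mathcal G_{n-1}$ be the history just before sample $n$ is drawn, including $x_n$. Let $m$ be the midpoint of the range of $(c-\tilde\ell)/D$. Then

$$
\mathbb E[Y_n\mid\mathcal G_{n-1}]=f(x_n),\qquad|Y_n-m|\le w:=\frac{\tilde D_\sigma}{2D}. \tag{8}
$$

Here $w>0$, since a constant $\tilde\ell$ would make $\ell$ constant by (5).

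The idea of the next lemma is to predict each sample by fitting least squares as though that sample were equal to $m$. These predictions do almost as well as the final fit, by algebra. They cannot do much better than $f$, by Hoeffding's lemma. So $f$ fits almost as well as the final fit, and must be close to it.

**Lemma 2.** *If $\|f-\mu_0\|_{C^{-1}}\le B$, then with probability at least $1-\delta_c$,*

$$
|f(r)-\mu_t(r)|\le b_{t+1}s_t(r)\qquad\text{for all }r\in\mathcal R,\ t\ge0.
$$

**Proof.** Define

$$
F_n(u)=M\|u-\mu_0\|_{C^{-1}}^2+\sum_{j\le n}\big(Y_j-u(x_j)\big)^2,\qquad
V_n=MC^{-1}+\sum_{j\le n}e_{x_j}e_{x_j}^\top .
$$

Expanding this quadratic about its minimiser gives

$$
F_n(u)=\min F_n+\|u-u_n\|_{V_n}^2,\qquad
u_n=V_n^{-1}\Big(MC^{-1}\mu_0+\sum_{j\le n}Y_je_{x_j}\Big). \tag{9}
$$

At the end of round $t$, (3) shows that $V_{Mt}=M\Lambda_t$ and $u_{Mt}=\mu_t$.

*The least-squares step.* Replace $Y_n$ by $m$ in the formula for $u_n$. The resulting vector $v_n=u_n-(Y_n-m)V_n^{-1}e_{x_n}$ is $\mathcal G_{n-1}$-measurable. With $p_n=v_n(x_n)$ and $\lambda_n=[V_n^{-1}]_{x_nx_n}$, the definition of $F_n$ and (9) give

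$$
\min F_{n-1}+(Y_n-p_n)^2\ \le\ F_n(v_n)\ =\ \min F_n+(Y_n-m)^2\lambda_n. \tag{10}
$$

By (4), $\det V_{n-1}/\det V_n=1-\lambda_n\le e^{-\lambda_n}$, so $\sum_{n\le Mt}\lambda_n\le2\mathcal I_t$ by (3). Since $\min F_0=0$ and $|Y_n-m|\le w$, summing (10) yields

$$
\sum_{n\le Mt}(Y_n-p_n)^2\le\min F_{Mt}+2w^2\mathcal I_t. \tag{11}
$$

*The Hoeffding step.* Put $\xi_n=Y_n-f(x_n)$ and $\theta_n=p_n-f(x_n)$, so that $\xi_n^2-(Y_n-p_n)^2=2\theta_n\xi_n-\theta_n^2$. As $\theta_n$ is $\mathcal G_{n-1}$-measurable, (8) and Hoeffding's lemma give

$$
\mathbb E\Big[\exp\Big(\frac{2\theta_n\xi_n-\theta_n^2}{2w^2}\Big)\,\Big|\,\mathcal G_{n-1}\Big]\le1 .
$$

Apply Ville's inequality to the running product of these exponentials. With probability at least $1-\delta_c$, for all $t\ge0$,

$$
\sum_{n\le Mt}\xi_n^2\le\sum_{n\le Mt}(Y_n-p_n)^2+2w^2\log\frac1{\delta_c}. \tag{12}
$$

*Combining the steps.* Since $F_{Mt}(f)\le MB^2+\sum_{n\le Mt}\xi_n^2$, relations (9), (11) and (12) give

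$$
\|f-\mu_t\|_{\Lambda_t}^2=\frac{F_{Mt}(f)-\min F_{Mt}}{M}\le B^2+\frac{2w^2}{M}\Big(\mathcal I_t+\log\frac1{\delta_c}\Big)\le b_{t+1}^2. \tag{13}
$$

Finally, $|f(r)-\mu_t(r)|\le\|f-\mu_t\|_{\Lambda_t}\,s_t(r)$ by the Cauchy–Schwarz inequality and (3). ∎

**Theorem 3** (Ma et al., 2026, Section 4.2). *Let Assumption 1 hold, with $\hat p_i=P(\cdot\mid\alpha_i)$ for every $i$, $D>0$ and $W_\sigma$ invertible. Choose the prior pair in either of two ways.*

1. ***No compliance information.*** *Take $\mu_0=0$ and $B=\sqrt K/(2\sqrt\rho)$.*
2. ***Bounded non-compliance.*** *Given $\bar\kappa\in[0,1]$ with $1-P(r\mid r)\le\bar\kappa$ for all $r$, take $\mu_0=(1-\bar\kappa)g$ and $B=\bar\kappa\sqrt K/(2\sqrt\rho)$.*

*For any $\delta_c\in(0,1)$, with probability at least $1-\delta_c$, every horizon $T\ge1$ satisfies*

$$
J(\hat r_T)-J(r^\star)\le2Db_T\sqrt{\frac{2\gamma_T}{T\log2}}. \tag{14}
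$$

*Here $b_T$ is given by (6), and $\mathcal I_{T-1}\le\gamma_T\le\frac K2\log(1+T/K)$.*

**Proof.** The check on the prior and the optimism step follow Ma et al. (2026). The first setting is the case $\bar\kappa=1$ of the second. In

$$
f(r)-\mu_0(r)=\sum_a\big[P(a\mid r)-(1-\bar\kappa)\mathbf 1_{\{a=r\}}\big]g(a),
$$

the weights are non-negative with total $\bar\kappa$. Thus $|f-\mu_0|\le\bar\kappa/2$ pointwise, and $C\succeq\rho I$ gives $\|f-\mu_0\|_{C^{-1}}\le B$. On the event of Lemma 2, rule (6) then gives, for all $t\le T$,

$$
f(\hat r_T)\ge q_\tau\ge q_t\ge f(r^\star)-2b_ts_{t-1}(r_t). \tag{15}
$$

By (3) and (4), $e^{2\mathcal I_T}=\prod_{t\le T}\big(1+s_{t-1}^2(r_t)\big)$. In particular, $\mathcal I_t$ and $b_t$ are non-decreasing, and $\mathcal I_{T-1}\le\mathcal I_T\le\gamma_T$. Choose the round $t\le T$ at which $s=s_{t-1}(r_t)$ is smallest. Since $s\le1$ and $2^z\le1+z$ on $[0,1]$,

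$$
2^{Ts^2}\le(1+s^2)^T\le e^{2\gamma_T}.
$$

Hence $s^2\le2\gamma_T/(T\log2)$. Inserting this in (15) and multiplying by $D$ proves (14).

For any query sequence, $K_T$ is positive semidefinite, with trace $T$ and at most $K$ non-zero eigenvalues. The arithmetic–geometric mean inequality gives $\det(I+K_T)\le(1+T/K)^K$, which is the bound on $\gamma_T$. ∎

The proof offers three insights.

1. **What Has Been Removed.** The mixture proofs also need Hoeffding's lemma for the noise, Ville's inequality, and the algebra of least squares. In addition they need a supermartingale for every candidate function, an auxiliary Gaussian measure, an exchange of integrals and a multivariate Gaussian integral. Here those four ingredients are replaced by summing (10). The middle expression in (13) is the squared radius that Flynn and Reeb (2025) obtain by mixing.

2. **Why the Constants Match.** Inequality (10) pays for the range of an observation, whereas the multiplier (6) allows only for its sub-Gaussian scale. For a batch mean these are $w$ and $w/\sqrt M$. For a single sample, measured from the midpoint $m$, both equal $w$. This is why (11) and (12) carry the same coefficient $2w^2$.

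3. **A Sharper Bound for Long Horizons.** Some $r$ is selected $N\ge T/K$ times. At the last such round $t$,
$$
\Lambda_{t-1}\succeq C^{-1}+(N-1)e_re_r^\top\succeq Ne_re_r^\top,
$$
because $C_{rr}=1$. Testing this on $\Lambda_{t-1}^{-1}e_r$ gives $s_{t-1}^2(r)\le1/N$. Thus (15) also yields $J(\hat r_T)-J(r^\star)\le2Db_T\sqrt{K/T}$ on the same event. Repeating a single query shows that $\gamma_T\ge\frac12\log(1+T)$, so this familiar counting argument improves (14) by a factor of order $\sqrt{\log T}$ for fixed $K$.

**Remark 4.** Invertibility of $W_\sigma$ is used only to solve (5), so the proof also covers the pseudoinverse variant of Ma et al. (2026). Lemma 2 uses boundedness of the individual samples and does not reprove the self-normalised inequality for arbitrary sub-Gaussian noise. This places no restriction on Theorem 3, because $\tilde\ell$ is a function on a finite set.

## 5. A Case Study with the Diagonal Kernel

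The argument becomes fully explicit when $\rho=1$, so that $C=I$. If sample $n$ is the $j$-th one requested for $r$, then

$$
p_n=\frac{M\mu_0(r)+(\text{sum of the previous }j-1\text{ samples for }r)+m}{M+j},\qquad
\lambda_n=\frac1{M+j}.
$$

The prediction is a running average that includes one imagined sample at the midpoint. If $r$ has been selected in $N(r)$ of the first $t$ rounds, then

$$
\sum_{n\le Mt}\lambda_n=\sum_{r}\sum_{j=1}^{MN(r)}\frac1{M+j}\le\sum_r\log\big(1+N(r)\big)=2\mathcal I_t .
$$

The information gain, which enters a mixture proof as a Gaussian normalising constant, enters here as a bound on a harmonic sum.

## 6. Conclusion

The regret theorem of Ma et al. (2026) has been proved with its original hypotheses and constants, without self-normalised concentration or the method of mixtures. Working with individual samples reduces its confidence bound to a telescoping least-squares inequality and one scalar Hoeffding bound. Lemma 2 uses the sampling mechanism only through (8), so it applies equally to other privacy channels that supply bounded, conditionally unbiased loss estimates.
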